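# TAIL-DEPENDENT MINIMAX RATES FOR PARTIALLY FUNCTIONAL LINEAR QUANTILE REGRESSION WITH GAUSSIAN MEASUREMENT ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* When the curve in a partially functional linear quantile model is observed with Gaussian error, the available rate for the functional coefficient is logarithmic. We show that the optimal rate depends on the tails of the latent curve, and give an equation for it. We assume fully observed curves, bounded scalar covariates, a smooth regression error density, a normal component in the first score, and regular tails that are no lighter than normal. Our lower bound holds for each such covariate law and any fixed number of replicates. Three replicates suffice to attain it if the error covariance is dominated by that of the curve, or if the tails are heavy enough. Pareto-type tails give polynomial rates for the functional coefficient, while the rate for the parametric coefficients stays logarithmic. For Gaussian curves and rougher errors with the same eigenfunctions, the optimal rate contains an additional iterated logarithm.

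*Key words and phrases:* Corrected score, deconvolution, functional measurement error, heavy tails, minimax rate, quantile regression.

## 1. Introduction

An activity monitor records a noisy version of a subject's daily pattern of energy expenditure, and the noise is itself a correlated curve. Obesity studies relate this pattern to quantiles of the body mass index, adjusting for covariates such as treatment and sex. Zhang et al. (2023) formulated the problem as a partially functional linear quantile regression with Gaussian functional errors, and extended the corrected loss of Wang, Stefanski and Zhu (2012) to it. Their bound on the integrated squared error of the functional coefficient is a small negative power of $\log n$. We ask how far this bound can be improved.

Suppose the eigenvalues of the covariate decay as $j^{-\alpha}$ and the Fourier coefficients of the functional coefficient decay as $j^{-\gamma}$. Without measurement error, the optimal rate is $n^{-(2\gamma-1)/(2\gamma+\alpha)}$ for mean regression (Hall and Horowitz (2007)) and for quantile regression (Kato (2012)). Normal errors lead to logarithmic rates in deconvolution (Carroll and Hall (1988); Fan (1991)). Hall and Lahiri (2008) and Dattner, Reiß and Trabs (2016) studied deconvolution of marginal quantiles, and Butucea and Taupin (2008) gave upper bounds for parametric mean regression with errors in variables. Other corrections for functional quantile models appear in Tekwe et al. (2022) and Qin et al. (2026). We know of no published minimax rate for the model of Zhang et al. (2023), and of no polynomial rate.

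We find that the answer depends on the covariate law. Let $\xi_j$ be the standardized principal component scores of the latent curve, and let the regression error density have $s$ bounded derivatives. Under the conditions of Theorem 1, which restrict the tails of the scores and the covariance of the error, the minimax rate is $m^{1-2\gamma}$, where $m$ is the largest integer with

$$
n\,\mathrm E\,\Psi\left(\frac{\xi_1+\cdots+\xi_m}{m^{\gamma+\alpha/2}}\right)\ge m,\qquad \Psi(t)=\exp\{-|t|^{-2/(s+1)}\}. \tag{1.1}
$$

Replacing $\Psi(t)$ with $t^2$ gives the error-free rate. Because $\Psi$ is very flat at zero, the expectation in (1.1) is driven by unusually large curves. The rate is logarithmic for Gaussian curves and polynomial for the Pareto-type curves of Section 5. In contrast, the coefficients of bounded scalar covariates have a logarithmic minimax rate in all of these cases. The parametric part of the model can therefore be much harder to estimate than the nonparametric part.

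Several ingredients come from earlier work. Fitting a line through extreme groups of error-prone observations goes back at least to Bartlett (1949). Rates that depend on covariate tails are familiar from identification at infinity (Chamberlain (1986); Khan and Tamer (2010)). We use the complex-variable correction of Stefanski and Cook (1995) and Novick and Stefanski (2002), and combine pairwise tests as in Birgé (2006) and Lugosi and Mendelson (2020). The lower bounds use high-frequency perturbations, as is usual in deconvolution, but with a frequency that varies from subject to subject.

Section 2 describes the model, and Section 3 constructs the estimators. Section 4 states the minimax results, Section 5 evaluates them in examples, and Section 6 discusses their limitations. All proofs are in the Supplementary Material that follows.

## 2. Background and Notation

Let $(Y_i,X_i,\mathbf Z_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X,\mathbf Z)$. Here $X$ is a centered random element of $L_2[0,1]$, and $\mathbf Z\in\mathbb R^p$ includes the intercept. For one fixed $\tau\in(0,1)$, assume

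$$
Y=\mathbf Z^T\boldsymbol\theta_0+\langle\beta_0,X\rangle+\varepsilon,\qquad P(\varepsilon\le0\mid \mathbf Z,X)=\tau, \tag{2.1}
$$

where $\langle g_1,g_2\rangle=\int_0^1g_1g_2$. We observe $Y_i$, $\mathbf Z_i$ and the curves

$$
W_i^r=X_i+U_i^r,\qquad r=1,\ldots,R. \tag{2.2}
$$

The $U_i^r$ are independent copies of a process $U$, and are independent of all other variables. The number $R$ is fixed.

Let $K_x$ be the covariance operator of $X$, with decreasing eigenvalues $\kappa_j$ and an orthonormal basis of eigenfunctions $\phi_j$. For $v\in\ell_2$, write

$$
\xi_j=\kappa_j^{-1/2}\langle\phi_j,X\rangle,\qquad \xi(v)=\sum_jv_j\xi_j,\qquad \bar\xi_m=m^{-1/2}\sum_{j=1}^m\xi_j .
$$

We identify $\mathbb R^m$ with the first $m$ coordinates of $\ell_2$. A sequence $e$ is called *$m$-flat* if $\|e\|\le1$ and $\sup_j|e_j|\le m^{-1/2}$. Throughout, $\|\cdot\|$ is the Euclidean, $\ell_2$ or $L_2[0,1]$ norm, and $\|t\|_q=(\mathrm E|t|^q)^{1/q}$ for a random variable $t$.

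## 3. The Proposed Method

Smoothing the quantile score with bandwidth $h$ causes a bias of order $h^{s+1}$ for every subject. Correcting the smoothed score for measurement error multiplies its variance by up to $\exp(Ch^{-2})$. To compare two candidate coefficients, we therefore use only subjects on whom the candidates disagree by more than the bias.

Let $\mathcal K$ be a kernel whose Fourier transform is real, even, infinitely differentiable, supported in $[-1,1]$, and equal to one near zero. Then $G(z)=1/2+\int_0^z\mathcal K$ is an entire function. With $\mathrm i=\sqrt{-1}$, define

$$
W^c=\frac{W^1+W^2}2+\mathrm i\,\frac{W^1-W^2}2,\qquad
\psi_h(\boldsymbol\theta,\beta)=G\left(\frac{\mathbf Z^T\boldsymbol\theta+\langle\beta,W^c\rangle-Y}{h}\right)-\tau .
$$

This corrected score does not involve the error covariance.

Comparisons are combined in a *tournament*. Its inputs are a finite set $\mathcal N$, a pseudometric $d$, and statistics $L(\omega,\omega')=-L(\omega',\omega)$ computed on each subject. Divide the subjects into $J=\lceil16\log|\mathcal N|\rceil$ equal blocks, discarding any remainder. We say that $\omega'$ *beats* $\omega$ if more than half of the block means of $L(\omega,\omega')$ are positive. The *winner* minimizes $\max\{d(\omega,\omega'):\omega'\text{ beats }\omega\}$ over $\omega$, where an empty maximum is zero.

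### 3.1. Implementation

Assume $R\ge3$. With the constants $\alpha,\gamma,c_0$ of Section 4, define

$$
\mathcal B_m=\{\mathbf b\in\mathbb R^m:\ |b_j|\le c_0j^{-\gamma},\ b_j\in j^{\alpha/2}m^{-\gamma-\alpha/2}\mathbb Z\},\qquad \|\mathbf b\|_*^2=\sum_jj^{-\alpha}b_j^2 .
$$

Let $\delta_n=(\log n)^{-(s+1)/2}$. Each of the following steps uses a separate group of $n'=\lfloor n/3\rfloor$ subjects.

*Step 1.* Let $\hat K_x$ be the positive part of the sample mean of $(W^1\otimes W^2+W^2\otimes W^1)/2$, with ordered orthonormal eigenfunctions $\hat\phi_j$. Write $\hat\beta_{\mathbf b}=\sum_jb_j\hat\phi_j$.

*Step 2.* Let $m_1=\lceil(\log n)^{s+1}\rceil$ and $h_1=A_1(\log n)^{-1/2}$, for a large constant $A_1$. The candidates are pairs $(\boldsymbol\theta,\mathbf b)$, with $\boldsymbol\theta\in\delta_n\mathbb Z^p$, $\|\boldsymbol\theta\|\le c_0$ and $\mathbf b\in\mathcal B_{m_1}$. Run the tournament with $d=\|\boldsymbol\theta-\boldsymbol\theta'\|$ and

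$$
L=\{\mathbf Z^T(\boldsymbol\theta-\boldsymbol\theta')+\langle\hat\beta_{\mathbf b-\mathbf b'},W^3\rangle\}\ \mathrm{Re}\,\psi_{h_1}\big(\tfrac{\boldsymbol\theta+\boldsymbol\theta'}2,\hat\beta_{(\mathbf b+\mathbf b')/2}\big).
$$

Let $\hat{\boldsymbol\theta}$ be the first component of the winner.

*Step 3.* Given tuning parameters $(m,x,h)$, run the tournament on $\mathcal B_m$ with $d=\|\mathbf b-\mathbf b'\|_*$ and, for $\mathbf b\ne\mathbf b'$,

$$
L=\mathrm{sign}(\hat t)\,I(|\hat t|>x)\ \mathrm{Re}\,\psi_h\big(\hat{\boldsymbol\theta},\hat\beta_{(\mathbf b+\mathbf b')/2}\big),\qquad
\hat t=\frac{\langle\hat\beta_{\mathbf b-\mathbf b'},W^3\rangle}{\|\mathbf b-\mathbf b'\|_*}. \tag{3.1}
$$

If $\hat{\mathbf b}$ is the winner, set $\hat\beta=\hat\beta_{\hat{\mathbf b}}$.

## 4. Theoretical Properties

Fix $\alpha>1$, $\gamma>\alpha/2+1$, an integer $s\ge1$, and a constant $c_0\ge1$ that is sufficiently large in terms of $(\tau,s)$. We make the following assumptions.

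(A1) $U$ is a centered Gaussian process with $\mathrm E\|U\|^2\le c_0$.

(A2) We have $c_0^{-1}j^{-\alpha}\le\kappa_j\le c_0j^{-\alpha}$, $\kappa_j-\kappa_{j+1}\ge c_0^{-1}j^{-\alpha-1}$ and $\|\mathbf Z\|\le c_0$. If $\|\boldsymbol\vartheta\|^2+\|v\|^2=1$, then $t=\mathbf Z^T\boldsymbol\vartheta+\xi(v)$ satisfies $\mathrm Et^2\ge c_0^{-1}$ and $\mathrm Et^4\le c_0$.

(A3) For every $m$, every unit vector $v\in\mathbb R^m$ and every $m$-flat $e$,

$$
P\{|\xi(v)|>x\}\ge c_0^{-1}\exp(-c_0x^2)\qquad(x\ge0), \tag{4.1}
$$

$$
P\{|\xi(e)|>xy\}\le c_0y^{-2}P\{|\xi(v)|>x\}\qquad(x\ge1,\ y\ge c_0). \tag{4.2}
$$

(A4) For some $\varsigma>0$, we can write $X=X'+\varsigma\zeta\phi_1$ and $U=U'+\varsigma\upsilon\phi_1$. Here $\zeta$ and $\upsilon$ are standard normal, $\zeta$ is independent of $(\mathbf Z,X')$, and $\upsilon$ is independent of $U'$.

(A5) $\|\boldsymbol\theta_0\|\le c_0$ and $|\langle\beta_0,\phi_j\rangle|\le c_0j^{-\gamma}$ for all $j$.

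(A6) Given $(\mathbf Z,X)$, the error $\varepsilon$ has a density that is at least $c_0^{-1}$ at zero. This density and its first $s$ derivatives are bounded by $c_0$.

Assumptions (A1), (A2), (A5) and (A6) are uniform counterparts of conditions in Zhang et al. (2023). They add boundedness of $\mathbf Z$ and a fourth-moment bound for all projections. Assumption (A3) says that the tails are no lighter than normal and that, up to scale, evenly spread combinations of scores have the lightest tails. Assumption (A4) is used only for the lower bounds.

Fix laws of $(\mathbf Z,X)$ and $U$ that satisfy (A1)–(A4). Let $\mathcal P$ contain all models (2.1)–(2.2) that have these laws and satisfy (A5)–(A6). We call $r_n$ a *lower rate* for $\beta_0$ if, for some $c>0$,

$$
\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal P}P(\|\tilde\beta-\beta_0\|^2\ge cr_n)\ge\tfrac12 .
$$

The infimum includes estimators that know both fixed laws. An estimator $\hat\beta$ *attains* $r_n$ if $\sup_{\mathcal P}P(\|\hat\beta-\beta_0\|^2>Cr_n)\to0$ for some $C$. An attained lower rate is the *minimax rate*. The same terms apply to $\boldsymbol\theta_0$.

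With $\Psi$ as in (1.1) and $\Psi(0)=0$, put

$$
a_m=m^{1/2-\gamma-\alpha/2},\qquad D_m=\mathrm E\Psi(a_m\bar\xi_m),\qquad m_n=\max\{m:nD_m\ge m\}.
$$

Let $\mu=(2\gamma-1)/(2\gamma+\alpha-1)$, so that $m^{1-2\gamma}=a_m^{2\mu}$.

**Theorem 1.** *Under (A1)–(A6), $m_n^{1-2\gamma}$ is a lower rate for $\beta_0$, for every fixed $R$. Suppose that $R\ge3$ and that one of the following holds:*

(a) $\mathrm{Var}\langle g,U\rangle\le c_0\mathrm{Var}\langle g,X\rangle$ *for all* $g\in L_2[0,1]$;

(b) $m_n^{1-2\gamma}=o\{(\log n)^{-s-2}\}$.

*Then $\hat\beta$ attains this rate, with $m=m_n$ and with $(x,h)$ as in Lemma 1 for a large constant $A$.*

**Remark 1.** Lemma 1 shows that

$$
c\,n^{-(2\gamma-1)/(4\gamma+2\alpha-1)}\le m_n^{1-2\gamma}\le C(\log n)^{-(s+2)\mu}.
$$

Remark 1 of Zhang et al. (2023) gives the rate $(\log n)^{-\delta\mu}$ with $\delta<1/2$. Thus, for $s=1$, even the slowest rate in Theorem 1 has more than six times their exponent. At the other end, the error-free rate is never attainable under (A1)–(A6). Section 5 shows that the right-hand bound is reached and that the exponent on the left is approached.

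**Theorem 2.** *Under (A1)–(A6), $(\log n)^{-(s+1)}$ is a lower rate for each coordinate of $\boldsymbol\theta_0$, for every fixed $R$. If $R\ge3$, then $\hat{\boldsymbol\theta}$ attains it.*

**Remark 2.** Theorem 2 of Zhang et al. (2023) states a root-$n$ normal limit for the parametric coefficients at a fixed distribution, under their additional assumptions (A9) and (A10). Our Theorem 2 shows that no estimator has such a rate uniformly over $\mathcal P$.

The next result shows that conditions (a) and (b) cannot simply be deleted from Theorem 1.

**Theorem 3.** *Assume (A1)–(A6) and $R\ge3$. Let $X$ be Gaussian and independent of $\mathbf Z$. Let the scores $\langle\phi_j,U\rangle$ be independent, with variances of exact order $j^{-\alpha_u}$, where $1<\alpha_u<\alpha$. Then the minimax rate for $\beta_0$ is*

$$
\left\{\frac{\log\log n}{(\log n)^{s+2}}\right\}^{\mu}.
$$

## 5. Examples

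Let $\xi_j=S_jN_j$, where $S_j\ge s_0>0$ and $\mathrm ES_j^2=1$. The $N_j$ are independent standard normal variables, independent of $(\mathbf Z,S_1,S_2,\ldots)$. We speak of a *common scale* if all the $S_j$ are equal, so that each subject has a Gaussian curve with a random amplitude. We speak of *independent scales* if the $S_j$ are independent and identically distributed.

**Corollary 1.** *Consider these designs, with eigenvalues as in (A2), bounded $\mathbf Z$ and nonsingular $\mathrm E\mathbf Z\mathbf Z^T$. Let $U$ be as in (A1) and (A4), let $R\ge3$, and let $c_0$ be large enough. The minimax rate for $\beta_0$ is as follows.*

(i) *With a common scale, condition* (a)*, and $-\log P(|\xi_1|>x)\asymp x^q$ as $x\to\infty$ for some $0<q\le2$, it is*
$$(\log n)^{-(s+1+2/q)\mu}.$$

(ii) *With a common scale and $P(|\xi_1|>x)\asymp x^{-\nu}$ for some $\nu>4$, it is*
$$n^{-2(2\gamma-1)/\{2+\nu(2\gamma+\alpha-1)\}}.$$

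(iii) *With independent scales and $P(|\xi_1|>x)\asymp x^{-\nu}$ for some $\nu>4$, it is*
$$n^{-2(2\gamma-1)/\{\nu(2\gamma+\alpha)\}}.$$

Gaussian curves correspond to $q=2$. Cases (ii) and (iii) allow errors rougher than the curve, and their rates do not depend on $s$. They also show that the covariance and the marginal laws of the scores do not determine the rate.

Table 1 evaluates the rates at $\alpha=2$ and $\gamma=3.5$, which are decay exponents used in the simulations of Zhang et al. (2023). At these values, the bound in their Remark 1 is slower than $(\log n)^{-3/8}$.

Table 1. Minimax rates in squared error for $\alpha=2$, $\gamma=3.5$ and $s=1$.

| Design | $\beta_0$ | $\boldsymbol\theta_0$ |
|---|---|---|
| Gaussian, errors as in Theorem 3 | $(\log\log n)^{3/4}(\log n)^{-9/4}$ | $(\log n)^{-2}$ |
| Gaussian, condition (a) | $(\log n)^{-9/4}$ | $(\log n)^{-2}$ |
| Independent scales, $\nu=5$ | $n^{-4/15}$ | $(\log n)^{-2}$ |
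| Common scale, $\nu=5$ | $n^{-2/7}$ | $(\log n)^{-2}$ |

## 6. Discussion

Gaussian measurement error does not by itself force a logarithmic rate on the functional coefficient. The faster rates rely on the linear model and (A6) remaining valid for extreme curves. An application would need to examine this.

Our estimators serve to establish attainability. They search a grid whose size is exponential in $m$, and their tuning depends on the smoothness and the tails. We have not addressed adaptation, efficient computation, or upper bounds for discretely sampled curves.

Two classes of designs remain unresolved here. Bounded scores, including the uniform scores simulated by Zhang et al. (2023), violate (A3) and (A4). When both (a) and (b) fail, the lower bound of Theorem 1 still holds, but we have found the minimax rate only in the setting of Theorem 3.

## Supplementary Material

The positive constants $c,C$ do not depend on $n$ or on the member of $\mathcal P$, and $n$ is taken sufficiently large. Let $F$ be the conditional distribution function of $\varepsilon$ given $(\mathbf Z,X)$. By (A6),

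$$
|F(t)-F(t')|\le c_0|t-t'|,\qquad \mathrm{sign}(t)\{F(t)-\tau\}\ge c\min(|t|,1). \tag{S.1}
$$

Let $e$ and $v$ be as in (A3), let $x\ge1$, and let $B$ be any event. Integrating (4.2) over $y\ge c_0$ gives

$$
\mathrm E\{|\xi(e)|I_B\}\le c_0xP(B)+xP\{|\xi(v)|>x\}. \tag{S.2}
$$

The vector defining $\bar\xi_m$ can serve as either $e$ or $v$. We also use the identity

$$
D_m=\int_0^\infty e^{-u}P\{a_m|\bar\xi_m|>u^{-(s+1)/2}\}\,du. \tag{S.3}
$$

### S1. Technical lemmas

**Lemma 1.** *Let $m=m_n$. Then $m\le Cn^{1/(4\gamma+2\alpha-1)}$ and $a_m\le C(\log n)^{-(s+2)/2}$. For each $A\ge1$, there are sequences $x,h$ and a constant $C_A$ such that*

$$
h\le A^{-1},\qquad a_mx\le h^{s+1}\le C_Aa_mx,\qquad nP(|\bar\xi_m|>2c_0^2x)\ge Am\exp(Ah^{-2}). \tag{S.4}
$$

*These sequences satisfy $h^{s+1}\ge\delta_n$ and $x^2\ge c_A\log n$ for some $c_A>0$.*

*Proof.* Since $\Psi(t)\le Ct^4$, we have $m\le nD_m\le Cna_m^4$, which is the first bound.

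Next, apply (4.1) at the point $\{\log n/(4c_0)\}^{1/2}$. It gives $D_k\ge cn^{-1/2}$ whenever $a_k\ge C(\log n)^{-(s+2)/2}$, with $C$ large. The largest such $k$ is at most a power of $\log n$, so $nD_k\ge k$. Hence $m\ge k$, which gives the second bound.

There is a $u\ge1$ such that

$$
P(|\bar\xi_m|>x_0)\ge e^{u/2}m/(4n),\qquad x_0=u^{-(s+1)/2}/a_m .
$$

Otherwise (S.3) would give $D_m\le(e^{1/2}+2e^{-1/2})m/(4n)<m/n$. Necessarily $u\le2\log(4n)$, and so $x_0^2\ge c\log n$.

Put $h^{-2}=\max\{u/(2A),A^2\}$ and $x=x_0/(2c_0^2y)$. Here $y$ is a constant with $y\ge\max(c_0,A^{s+1})$ and $y^2\ge4c_0Ae^{A^3}$. The first two parts of (S.4) follow from $h^{-2}\ge A^2$ and $u/(2A)\le h^{-2}\le A^2u$. By (4.2),

$$
nP(|\bar\xi_m|>x_0/y)\ge y^2me^{u/2}/(4c_0)\ge Am\,e^{u/2+A^3}\ge Am\exp(Ah^{-2}).
$$

This is the third part. It implies $h^{-2}\le\log n$, that is, $h^{s+1}\ge\delta_n$. ∎

**Lemma 2.** *Let $\|\beta\|\le C$, and put $d=\mathbf Z^T(\boldsymbol\theta-\boldsymbol\theta_0)+\langle\beta-\beta_0,X\rangle$. For $g\in L_2[0,1]$ and integers $k\ge0$,*

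$$
\mathrm E\{\langle g,W^c\rangle^k\psi_h(\boldsymbol\theta,\beta)\mid\mathbf Z,X\}=\langle g,X\rangle^k\{F(d)-\tau+O(h^{s+1})\},
$$

*with a real, uniformly bounded $O(h^{s+1})$ term. Moreover, $\mathrm E(|\psi_h|^4\mid Y,\mathbf Z,X)\le C\exp(Ch^{-2})$.*

*Proof.* Fourier inversion gives $|\mathcal K(z)|\le Ce^{|\mathrm{Im}\,z|}$. Since $G$ is bounded on the real line, also $|G(z)|\le Ce^{|\mathrm{Im}\,z|}$. The moment bound now follows from (A1).

The real and imaginary parts of $U^c=W^c-X$ are independent Gaussian processes with the same law. Hence $wU^c$ has the law of $U^c$ whenever $|w|=1$. When $U^c$ is replaced with $wU^c$, the product $\langle g,W^c\rangle^k\psi_h$ becomes an entire function of $w$. Averaging over the unit circle shows that its expectation given $(Y,\mathbf Z,X)$ is its value at $w=0$, namely $\langle g,X\rangle^k[G\{(d-\varepsilon)/h\}-\tau]$.

Finally, $\mathrm E[G\{(d-\varepsilon)/h\}\mid\mathbf Z,X]=\int\mathcal K(u)F(d-hu)\,du$. The kernel is a Schwartz function with integral one and vanishing moments of all positive orders. Taylor's theorem and (A6) complete the proof. ∎

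We fix $A_1$ so large that the fourth-moment bound at $h=h_1$ is at most $Cn^{1/2}$.

**Lemma 3.** *Consider a tournament on $n'$ subjects, and fix $\omega^*\in\mathcal N$ and $\rho_0>0$. Suppose that $L=L(\omega,\omega^*)$ satisfies $\mathrm EL>0$ and $n'(\mathrm EL)^2\ge8J\,\mathrm EL^2$ whenever $d(\omega,\omega^*)>\rho_0$. Then the winner is within $\rho_0$ of $\omega^*$ with probability at least $1-|\mathcal N|^{-1}$.*

*Proof.* For such an $\omega$, Chebyshev's inequality shows that a block mean is nonpositive with probability at most $1/4$. By Hoeffding's inequality, $\omega^*$ fails to beat $\omega$ with probability at most $e^{-J/8}\le|\mathcal N|^{-2}$.

Suppose that $\omega^*$ beats all such $\omega$. By antisymmetry, none of them beats $\omega^*$. The criterion is then at most $\rho_0$ at $\omega^*$, and exceeds $\rho_0$ at each such $\omega$. ∎

Write $\beta_{\mathbf b}=\sum_jb_j\phi_j$.

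**Lemma 4.** (i) *We have $3^m\le|\mathcal B_m|\le e^{Cm}$. There are $\mathbf b^*\in\mathcal B_m$ and an $m$-flat $e$ such that*

$$
\|\beta_{\mathbf b^*}-\beta_0\|^2\le Cm^{1-2\gamma},\qquad\langle\beta_{\mathbf b^*}-\beta_0,X\rangle=Ca_m\xi(e).
$$

(ii) *With probability tending to one, and with suitable signs of the $\hat\phi_j$,*

$$
\|\hat\beta_{\mathbf b}-\beta_{\mathbf b}\|\le n^{-0.28} \tag{S.5}
$$

*for all $m\le Cn^{1/(4\gamma+2\alpha-1)}$ and all $\mathbf b\in\mathbb R^m$ with $|b_j|\le2c_0j^{-\gamma}$.*

*Proof.* (i) Coordinate $j$ takes between $3$ and $3c_0(m/j)^{\gamma+\alpha/2}$ values, and $\sum_{j\le m}\log(m/j)\le m$. Obtain $\mathbf b^*$ by rounding the first $m$ coefficients of $\beta_0$ toward zero. The $j$th coefficient of $\beta_{\mathbf b^*}-\beta_0$ is then at most $c_0j^{\alpha/2}\max(j,m)^{-\gamma-\alpha/2}$ in absolute value. Both claims follow by summation.

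(ii) By (A1) and (A2), $\mathrm E\|W^1\|^4<\infty$. Taking the positive part does not increase the Hilbert–Schmidt distance to $K_x$, so $\|\hat K_x-K_x\|_{\rm HS}=O_p(n^{-1/2})$. The standard perturbation bound (Hall and Horowitz (2007), Section 5) states that

$$
\|\hat\phi_j-\phi_j\|\le8^{1/2}\|\hat K_x-K_x\|_{\rm HS}\big/\min_{k\le j}(\kappa_k-\kappa_{k+1}).
$$

The left side of (S.5) is therefore at most $O_p(n^{-1/2})\sum_{j\le m}j^{\alpha+1-\gamma}=O_p(n^{-1/2}m^{\alpha/2+1})$. We have $4\gamma+2\alpha-1>4\alpha+3$ and $(\alpha/2+1)/(4\alpha+3)<3/14$. The bound is thus $O_p(n^{-2/7})$, and $2/7>0.28$. ∎

The grids are symmetric in each coordinate, so the signs of the $\hat\phi_j$ do not matter. In the upper bounds below, we condition on Step 1 and assume (S.5).

### S2. Upper bounds in Theorems 1 and 2

*The parametric coefficients.* Let $\boldsymbol\theta^*$ be $\boldsymbol\theta_0$ rounded toward zero on its grid, and take $\mathbf b^*\in\mathcal B_{m_1}$ from Lemma 4. For another candidate $(\boldsymbol\theta,\mathbf b)$, put

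$$
t=\mathbf Z^T(\boldsymbol\theta-\boldsymbol\theta^*)+\langle\hat\beta_{\mathbf b-\mathbf b^*},X\rangle,\qquad d^*=\mathbf Z^T(\boldsymbol\theta^*-\boldsymbol\theta_0)+\langle\hat\beta_{\mathbf b^*}-\beta_0,X\rangle .
$$

Since $a_{m_1}\le\delta_n$, we have $\|d^*\|_2\le C\delta_n$. By (A2), $c\|\boldsymbol\theta-\boldsymbol\theta^*\|\le\|t\|_2\le C$ and $\mathrm E|t|^3\le C\mathrm Et^2$. The Cauchy–Schwarz inequality gives

$$
\mathrm E\{|t|\min(|t|,1)\}\ge\mathrm E\frac{t^2}{1+|t|}\ge\frac{(\mathrm Et^2)^2}{\mathrm Et^2+\mathrm E|t|^3}\ge c\|t\|_2^2 .
$$

By Lemma 2, (S.1) and the independence of $U^3$,

$$
\mathrm EL=\mathrm E[t\{F(t/2+d^*)-\tau+O(\delta_n)\}]\ge c\|t\|_2^2-C\delta_n\|t\|_2,\qquad\mathrm EL^2\le Cn^{1/4}.
$$

Thus $\mathrm EL\ge\delta_n^2$ when $\|\boldsymbol\theta-\boldsymbol\theta^*\|$ exceeds a large multiple of $\delta_n$. Here $J$ is at most a power of $\log n$. Lemma 3 gives $\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|\le C\delta_n$ with probability tending to one, uniformly over $\mathcal P$. From now on, we also condition on Step 2 and assume this inequality. ∎

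*The functional coefficient.* Let $m=m_n$, take $(x,h)$ from Lemma 1 with $A\ge s+1$, and take $\mathbf b^*,e$ from Lemma 4. Consider $\mathbf b\in\mathcal B_m$ with

$$
\rho=\|\mathbf b-\mathbf b^*\|_*>Ma_m,\qquad M\ge1 .
$$

In this proof, constants do not depend on $A$ or $M$ unless they carry the subscript $A$. The $o(\cdot)$ terms may depend on $A$, but are uniform in $\mathbf b$ and over $\mathcal P$.

(1) *Enough subjects are selected.* Put $t=\langle\beta_{\mathbf b-\mathbf b^*},X\rangle/\rho$. Then $t=\ell\,\xi(v)$, where $v\in\mathbb R^m$ is a unit vector and $c_0^{-1/2}\le\ell\le c_0^{1/2}$. Write $\langle\beta_{\mathbf b-\mathbf b^*},U^3\rangle/\rho=\sigma N$, with $N$ standard normal and independent of $t$.

The event $H=\{\|X\|+\|U^3\|\le n^{1/4}\}$ has $P(H^c)\le C/n$. On $H$, (S.5) and Lemma 1 give

$$
|\hat t-t-\sigma N|\le n^{-0.03}/a_m=o(x). \tag{S.6}
$$

Let $B=\{|\hat t|>x\}$ and $\pi=P\{|\xi(v)|>2c_0x\}$. By (S.6) and the symmetry of $N$, we have $P(B)\ge\pi/2-C/n$. By (4.2) with $y=c_0$, we have $\pi\ge P(|\bar\xi_m|>2c_0^2x)$. Hence (S.4) gives

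$$
P(B)\ge\pi/3\ge Am\exp(Ah^{-2})/(3n). \tag{S.7}
$$

Since $m\to\infty$ and $h^2\ge\exp(-h^{-2})$, it follows that $n^{-1}=o(h^{s+1})P(B)$.

(2) *Few subjects are selected because of noise.* For $0<\eta\le1/8$, let $B^-=B\cap\{\mathrm{sign}(\hat t)\,t\le\eta x\}$. We claim that, for a small fixed $\eta$,

$$
P(B^-)=o(h^{s+1})P(B). \tag{S.8}
$$

If $\sigma=0$, this follows from (S.6). Otherwise, let $z=x/\sigma$, and let $\bar\Phi$ be the normal survival function. By (S.6),

$$
P(B^-)\le2\bar\Phi\{(1-2\eta)z\}+C/n .
$$

We always have $\sigma^2\le Cm^\alpha$, so $z^2\ge c_A(\log n)^{-s-1}m^{2\gamma-1}$. Under (b), $z^2/\log n\to\infty$. Then $P(B^-)\le C/n$, which proves (S.8).

Under (a), $\sigma\le C$. By (S.6) and (4.1),

$$
P(B)+C/n\ge P(|t|>5\eta x)\,\bar\Phi\{(1-4\eta)z\}\ge c\,e^{-C\eta^2x^2}\,\bar\Phi\{(1-4\eta)z\}.
$$

The inequality $\bar\Phi(u+w)\le e^{-uw}\bar\Phi(u)$, for $u,w\ge0$, gives $\bar\Phi\{(1-2\eta)z\}\le e^{-\eta z^2}\bar\Phi\{(1-4\eta)z\}$. Therefore

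$$
P(B^-)\le C\exp(C\eta^2x^2-c\eta x^2)P(B)+C/n .
$$

Choose $\eta$ so small that the exponent is negative. Since $x^2\ge c_A\log n$ and $h^{s+1}\ge\delta_n$, we obtain (S.8).

(3) *The comparison favors $\mathbf b^*$.* The quantity $d$ of Lemma 2, evaluated at $(\hat{\boldsymbol\theta},\hat\beta_{(\mathbf b+\mathbf b^*)/2})$, satisfies

$$
|d-\rho t/2|\le Ca_m|\xi(e)|+C\delta_n\quad\text{on }H .
$$

By (S.2) at the point $2c_0x$, together with (S.7) and (S.4),

$$
a_m\mathrm E\{|\xi(e)|I_B\}\le Ca_mxP(B)\le Ch^{s+1}P(B).
$$

On $B\setminus B^-$, (S.1) gives $\mathrm{sign}(\hat t)\{F(\rho t/2)-\tau\}\ge c\min(\rho x,1)$. Elsewhere this quantity is at least $-1$. Combining these facts with Lemma 2 and (S.8), we get

$$
\mathrm EL\ge P(B)\{c_2\min(\rho x,1)-C_2h^{s+1}\},\qquad\mathrm EL^2\le CP(B)\exp(C_3h^{-2}).
$$

Choose $A\ge C_3+s+1$ with $(C_2+1)A^{-s-1}\le c_2$, and then choose $M\ge(C_2+1)C_A/c_2$. By (S.4), $\mathrm EL\ge P(B)h^{s+1}$. By (S.7),

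$$
n'(\mathrm EL)^2/\mathrm EL^2\ge cAm\,h^{2s+2}\exp\{(A-C_3)h^{-2}\}\ge cAm .
$$

Since $J\le Cm$, Lemma 3 applies if $A$ was chosen large enough. With probability tending to one, $\|\hat{\mathbf b}-\mathbf b^*\|_*\le Ma_m$, and hence

$$
\|\hat\beta-\beta_0\|\le n^{-0.28}+Mm^{\alpha/2}a_m+Cm^{1/2-\gamma}=O(m^{1/2-\gamma}).
$$

The last step uses $m^{\gamma-1/2}\le Cn^{1/4}$, from Lemma 1. ∎

### S3. Lower bounds in Theorems 1 and 2

Fix a positive smooth density $f_0$ that has $\tau$th quantile zero, is constant on $[-1,1]$, and is proportional to $|y|^{-6}$ far out in each tail. Fix a real, even Schwartz function $g$ with $g(0)=1$, whose Fourier transform is supported in $\{1\le|\omega|\le2\}$. For a small $t_0\in(0,1)$, $0<|u|\le t_0$ and $|t|\le1$, define

$$
q_{u,t}(y)=-f_0(0)\,uT\,g'\{T(y-t)\},\qquad T=(t_0/|u|)^{1/(s+1)}\ge1,
$$

and let $q_{0,t}=0$. Then

$$
\int q_{u,t}=0,\qquad\int_{-\infty}^tq_{u,t}=-f_0(0)u. \tag{S.9}
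$$

We have $|u|T^{j+1}\le t_0$ for $j\le s$. Thus, for small $t_0$, $|q_{u,t}|\le f_0/4$ and the first $s$ derivatives of $q_{u,t}$ are bounded by one.

Let $\varphi$ be the centered normal density with variance $\sigma_0^2=\varsigma^2/(R+1)$. Define the seminorm $\|q\|_\chi^2=\int(q*\varphi)^2/(f_0*\varphi)$. Up to a shift, $q_{u,t}*\varphi$ has Fourier transform

$$
-f_0(0)\,u\,\widehat{g'}(\omega/T)\exp(-\sigma_0^2\omega^2/2).
$$

This function is supported in $\{T\le|\omega|\le2T\}$. It and its first three derivatives are bounded by $CT^3\exp(-\sigma_0^2T^2/2)$. Since $f_0*\varphi(y)\ge c(1+|y|)^{-6}$, Plancherel's theorem gives, for some $C_1$,

$$
\|q_{u,t}\|_\chi^2\le CT^7e^{-\sigma_0^2T^2}\le C\Psi(C_1u). \tag{S.10}
$$

For every real $t$, we also have $f_0(y-t)\le C(1+|t|)^6f_0(y)$, and therefore

$$
\|f_0(\cdot-t)-f_0\|_\chi^2\le C(1+|t|)^6. \tag{S.11}
$$

**Lemma 5.** *Let $(\boldsymbol\theta,\beta)$ satisfy (A5) and $\langle\beta,\phi_1\rangle=1$. Put $t=\mathbf Z^T\boldsymbol\theta+\langle\beta-\phi_1,X\rangle$ and $\Lambda(t)=(1+|t|)\Psi(t)$. There is a model $P_{\boldsymbol\theta,\beta}\in\mathcal P$ with these coefficients such that the Kullback–Leibler divergence for one observed subject satisfies*

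$$
\mathrm{KL}(P_{\boldsymbol\theta,\beta},P_{\mathbf 0,\phi_1})\le C\,\mathrm E\Lambda(C_1t).
$$

*Proof.* Given $(\mathbf Z,X)$, let $Y-\langle\phi_1,X\rangle$ have density

$$
f_t=\begin{cases}f_0+q_{t,t},&|t|\le t_0,\\ f_0(\cdot-t),&|t|>t_0.\end{cases}
$$

Since $f_0$ is constant on $[-1,1]$, (S.9) shows that $f_t$ has $\tau$th quantile $t$. Hence (2.1) holds. So does (A6), when $c_0$ is large in terms of $(\tau,s)$.

Reveal $\mathbf Z$, $X'$, and the variables $U'^r$ and $\zeta+\upsilon^r$ for $r\le R$, as defined by (A4). They determine all the $W^r$, so revealing them cannot decrease the divergence. Their law does not depend on $(\boldsymbol\theta,\beta)$. They also determine $t$, because $\beta-\phi_1$ is orthogonal to $\phi_1$.

Given the revealed variables, $\varsigma\zeta$ is normal with variance $\sigma_0^2$. Thus $Y$ has conditional density $f_t*\varphi$, up to a known shift. By (S.10) and (S.11), the conditional divergence is at most $\log(1+\|f_t-f_0\|_\chi^2)\le C\Lambda(C_1t)$. ∎

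*The parametric coefficients.* Take $\beta=\phi_1$, and let $\boldsymbol\theta$ be $\lambda\delta_n$ times a coordinate vector. Then $|t|\le c_0\lambda\delta_n$, so $\Lambda(C_1t)\le2n^{-2}$ for a small constant $\lambda$. By Lemma 5 and Pinsker's inequality, the total variation distance between the two laws of the sample tends to zero. The chosen coordinate differs by $\lambda\delta_n$ between them. This completes the proof of Theorem 2. ∎

*The functional coefficient.* Let $m=m_n+1$, so that $nD_m<m$. By the Varshamov–Gilbert bound (Tsybakov (2009), Lemma 2.9), there is a set $\Omega\subset\{0,1\}^m$ that contains zero and at least $2^{m/8}$ other points, with pairwise Hamming distances at least $m/8$. For $\omega\in\Omega$, take $\boldsymbol\theta=\mathbf 0$ and

$$
\beta^\omega=\phi_1+\lambda m^{-\gamma-\alpha/2}\sum_{j=1}^m\omega_j\kappa_{m+j}^{-1/2}\phi_{m+j}.
$$

For small $\lambda$, these functions satisfy (A5). Their pairwise squared distances are at least $c\lambda^2m^{1-2\gamma}$. In Lemma 5, $t=\lambda a_m\xi(e)$ for an $m$-flat $e$.

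Put $y=1/(2C_1\lambda)$, which is at least $c_0$ for small $\lambda$. Splitting the following integral at $x=1$ and using (4.2) gives

$$
\mathrm E\Lambda(C_1t)=\int_0^\infty P\{|\xi(e)|>xy\}\,d\Lambda(a_mx/2)\le\Lambda(a_m/2)+c_0y^{-2}\,\mathrm E\Lambda(a_m\bar\xi_m).
$$

By (4.1), $D_m\ge c\Psi(a_m)$. Since $a_m\to0$, this implies $\Lambda(a_m/2)=o(D_m)$. By (S.2) with $x=1/a_m$,

$$
\mathrm E\Lambda(a_m\bar\xi_m)\le2D_m+\mathrm E\{a_m|\bar\xi_m|\,I(a_m|\bar\xi_m|>1)\}\le2D_m+CP(a_m|\bar\xi_m|>1)\le CD_m .
$$

The divergence for the whole sample is therefore at most $\{C\lambda^2+o(1)\}m$.

We use Fano's inequality in the following form (Tsybakov (2009), Theorem 2.5). If $J'\to\infty$ laws each have divergence at most $(\log J')/16$ from a reference law, then every rule for selecting among all these laws eventually has maximal error probability above $1/2$. The condition holds for small $\lambda$. This completes the proof of Theorem 1. ∎

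### S4. Proof of Theorem 3

Let $m$ be the largest integer with $a_m\ge\delta_n(\log\log n/\log n)^{1/2}$. Then $m^{1-2\gamma}$ has the stated order, and $\log m\asymp\log\log n$.

*Upper bound.* Take an odd integer $k\sim\lambda\log n/\log\log n$, for a small constant $\lambda$. Then $a_mk^{1/2}\asymp\delta_n$. In Step 3, replace (3.1) with

$$
L=\mathrm{Re}\big\{\langle\hat\beta_{\mathbf b-\mathbf b'},W^c\rangle^k\,\psi_{h_1}(\hat{\boldsymbol\theta},\hat\beta_{(\mathbf b+\mathbf b')/2})\big\}.
$$

Let $\rho=\|\mathbf b-\mathbf b^*\|_*>Ma_m$, with $M\ge1$. The variables $t=\langle\hat\beta_{\mathbf b-\mathbf b^*},X\rangle$ and $d^*=\langle\hat\beta_{\mathbf b^*}-\beta_0,X\rangle$ are jointly normal. By Lemma 4, $\|t\|_2\asymp\rho$ and $\|d^*\|_2\le Ca_m$.

Let $Q$ be the probability measure with density $|t|^k/\mathrm E|t|^k$. Under $Q$, the ratio $t^2/\|t\|_2^2$ is chi-squared with $k+1$ degrees of freedom. Hence $\mathrm E_Q\min(|t|,1)\ge c\min(\rho k^{1/2},1)$. Regressing $d^*$ on $t$ gives $\mathrm E_Q|d^*|\le Ca_mk^{1/2}$. By Lemma 2 and (S.1), for large $M$,

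$$
\mathrm EL\ge\mathrm E|t|^k\{c\min(\rho k^{1/2},1)-C\delta_n\}\ge\delta_n\mathrm E|t|^k\ge\delta_n(ck\rho^2)^{k/2}.
$$

Since $\|\hat\beta_{\mathbf b-\mathbf b^*}\|\le m^{\alpha/2}\rho$, normal moment bounds and the Cauchy–Schwarz inequality give $\mathrm EL^2\le(Ckm^\alpha\rho^2)^kn^{1/4}$. For small $\lambda$, it follows that

$$
\mathrm EL^2/(\mathrm EL)^2\le\delta_n^{-2}(Cm^\alpha)^kn^{1/4}\le n^{1/2}.
$$

Lemma 3 applies, and the proof ends as in Section S2.

*Lower bound.* We use duality to match moments, in the spirit of Lepski, Nemirovski and Spokoiny (1999). Let $\xi=m^{-1/2}\sum_{j=m+1}^{2m}\xi_j$, which is standard normal. Let $\mathcal G$ be generated by $\mathbf Z$ and all the $W^r$. Then

$$
\varrho^2=\mathrm{Var}\{\mathrm E(\xi\mid\mathcal G)\}\le Cm^{\alpha_u-\alpha}.
$$

We may therefore choose an integer $k\asymp\log n/\log\log n$ with $\varrho^{2k}\le n^{-2}$.

If $V$ is a polynomial in $\xi$ of degree at most $k$, Gaussian hypercontractivity states that $\|V\|_4\le3^{k/2}\|V\|_2$ (Janson (1997), Chapter 5). By interpolation, $\|V\|_2\le3^k\|V\|_1$. Hölder's inequality then gives

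$$
|\mathrm E(\xi V)|\le\|\xi\|_k\,\|V\|_1^{1-2/k}\|V\|_2^{2/k}\le9k^{1/2}\|V\|_1 .
$$

By the Hahn–Banach theorem, there is a function $w$ with $|w|\le9k^{1/2}$ such that $\xi-w(\xi)$ is orthogonal to all these polynomials. For a small constant $\lambda$, put

$$
t=\lambda a_m\xi,\qquad t_1=\lambda a_mw(\xi),\qquad t_2=t-t_1 .
$$

Then $|t_1|\le C\lambda\delta_n$. Conditioning on $\mathcal G$ maps the Hermite polynomials in $\xi$ to orthogonal variables, and multiplies the norm of the $j$th by $\varrho^j$. Hence

$$
\mathrm E[\{\mathrm E(t_2\mid\mathcal G)\}^2]\le\varrho^{2k}\mathrm Et_2^2\le Cn^{-2}.
$$

Fix a smooth, compactly supported $g_0$ that equals one on $[-1,1]$. Given $(\mathbf Z,X)$, let $Y-\langle\phi_1,X\rangle$ have density

$$
f=\begin{cases}f_0+q_{t_1,t}-f_0(0)\,t_2\,g_0',&|t|\le t_0,\\ f_0(\cdot-t),&|t|>t_0.\end{cases}
$$

For small $t_0$, this is a density, and by (S.9) its $\tau$th quantile is $t$. The model belongs to $\mathcal P$, with $\boldsymbol\theta=\mathbf 0$ and with coefficient $\beta^\omega$ as in Section S3, for $\omega=(1,\ldots,1)$. We compare it with $P_{\mathbf 0,\phi_1}$.

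Given $\mathcal G$, the score $\langle\phi_1,X\rangle$ is normal and independent of $\xi$. By (A4), its conditional variance is at least $\sigma_0^2$. The divergence for one subject is therefore at most $\mathrm E\|\mathrm E(f\mid\mathcal G)-f_0\|_\chi^2$. By Jensen's inequality, (S.10) and (S.11), this is at most a constant times

$$
\mathrm E\Psi(C_1t_1)+\mathrm E[\{\mathrm E(t_2\mid\mathcal G)\}^2]+\mathrm E\{(1+|t|)^6I(|t|>t_0)\}.
$$

The first term is at most $n^{-2}$ for small $\lambda$, and the second was bounded above. The third is at most $C\exp(-c/a_m^2)=O(n^{-2})$. Thus the total variation distance between the two laws of the sample tends to zero, while $\|\beta^\omega-\phi_1\|^2\ge c\lambda^2m^{1-2\gamma}$. ∎

### S5. Proof of Corollary 1

For a unit vector $v$, the variable $\xi(v)$ is conditionally centered normal with variance $\sum_jv_j^2S_j^2\ge s_0^2$. This gives (4.1). It also gives the moment conditions in (A2), since $\mathrm ES_1^4<\infty$ and $\mathrm E(\mathbf Z\xi_j)=\mathbf 0$. The representation $\xi_1=s_0\zeta+(S_1^2-s_0^2)^{1/2}N_1'$, with independent standard normal $\zeta$ and $N_1'$, gives (A4) after decreasing $\varsigma$ if necessary.

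With a common scale, $\xi(v)$ has the law of $\|v\|\xi_1$. Then (4.2) follows directly from the tail assumption in (i) or (ii).

(i) For every $x>0$,

$$
P(|\xi_1|>x)\Psi(a_mx)\le D_m\le P(|\xi_1|>x)+\Psi(a_mx).
$$

Taking $x^q=(a_mx)^{-2/(s+1)}$ gives $\log(1/D_m)\asymp a_m^{-2/(s+1+2/q)}$. Thus $a_{m_n}^2\asymp(\log n)^{-(s+1+2/q)}$, and Theorem 1(a) applies.

(ii) By (S.3), $D_m\asymp a_m^\nu$. Thus $m_n\asymp n^{2/\{2+\nu(2\gamma+\alpha-1)\}}$, and Theorem 1(b) applies.

(iii) The Fuk–Nagaev inequality (Nagaev (1979)) states that, for independent centered $\eta_j$, $k\ge2$ and $x>0$,

$$
P\Big(\Big|\sum_j\eta_j\Big|>x\Big)\le C_kx^{-k}\sum_j\mathrm E|\eta_j|^k+2\exp\Big(-c_kx^2\Big/\sum_j\mathrm E\eta_j^2\Big).
$$

Apply it with $k=\nu+1$ to the symmetric variables $\eta_j=e_j\xi_jI(|e_j\xi_j|\le x)$. They satisfy $\mathrm E|\eta_j|^{\nu+1}\le C|e_j|^\nu x$ and $P(\eta_j\ne e_j\xi_j)\le C|e_j|^\nu x^{-\nu}$. For $m$-flat $e$, we have $\sum_j|e_j|^\nu\le m^{1-\nu/2}$, and so

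$$
P\{|\xi(e)|>x\}\le Cm^{1-\nu/2}x^{-\nu}+2e^{-cx^2}.
$$

For a unit vector $v\in\mathbb R^m$ and $x\ge1$, Lévy's inequality for symmetric summands gives

$$
P\{|\xi(v)|>x\}\ge\tfrac12P\big(\max_j|v_j\xi_j|>x\big)\ge cx^{-\nu}\sum_j|v_j|^\nu\ge cm^{1-\nu/2}x^{-\nu}.
$$

These two bounds and (4.1) imply (4.2). Substituting them in (S.3) gives $D_m\asymp m^{1-\nu/2}a_m^\nu$, because the exponential term contributes less than any power of $a_m$. Thus $m_n\asymp n^{2/\{\nu(2\gamma+\alpha)\}}$, and Theorem 1(b) applies. ∎

## References

Bartlett, M. S. (1949). Fitting a straight line when both variables are subject to error. *Biometrics* **5**, 207–212.

Birgé, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **42**, 273–325.

Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **44**, 393–421.

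Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association* **83**, 1184–1186.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* **32**, 189–218.

Dattner, I., Reiß, M. and Trabs, M. (2016). Adaptive quantile estimation in deconvolution with unknown error distribution. *Bernoulli* **22**, 143–192.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics* **19**, 1257–1272.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics* **35**, 70–91.

Hall, P. and Lahiri, S. N. (2008). Estimation of distributions, moments and quantiles in deconvolution problems. *The Annals of Statistics* **36**, 2110–2134.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press, Cambridge.

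Kato, K. (2012). Estimation in functional linear quantile regression. *The Annals of Statistics* **40**, 3108–3136.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* **78**, 2021–2042.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113**, 221–253.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society* **22**, 925–965.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *The Annals of Probability* **7**, 745–789.

Novick, S. J. and Stefanski, L. A. (2002). Corrected score estimation via complex variable simulation extrapolation. *Journal of the American Statistical Association* **97**, 472–481.

Qin, C., Xue, L., Beyaztas, U., Zoh, R. S., Benden, M., Goldsmith, J. and Tekwe, C. D. (2026). Correcting measurement error and zero inflation in functional covariates for scalar-on-function quantile regression. arXiv:2602.05784.

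Stefanski, L. A. and Cook, J. R. (1995). Simulation-extrapolation: The measurement error jackknife. *Journal of the American Statistical Association* **90**, 1247–1256.

Tekwe, C. D., Zhang, M., Carroll, R. J., Luan, Y., Xue, L., Zoh, R. S. et al. (2022). Estimation of sparse functional quantile regression with measurement error: A SIMEX approach. *Biostatistics* **23**, 1218–1241.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Wang, H. J., Stefanski, L. A. and Zhu, Z. (2012). Corrected-loss estimation for quantile regression with covariate measurement errors. *Biometrika* **99**, 405–421.

Zhang, M., Xue, L., Tekwe, C. D., Bai, Y. and Qu, A. (2023). Partially functional linear quantile regression with measurement errors. *Statistica Sinica* **33**, 2257–2280.
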